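\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bx}{\bm x}
\newcommand{\tx}{\tilde{\bm x}}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bv}{\bm v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\allowdisplaybreaks

\title{Benign Overfitting for Transformers on Long Sequences:\\
A Sharp Threshold, a Separation from CNNs, and Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

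\begin{document}
\maketitle

\begin{abstract}
Attention should help most when a long input has few informative tokens, yet the theory of benign overfitting for Transformers keeps the number of tokens bounded. We let it grow. Each input has $M$ Gaussian tokens in a polynomially large dimension $d$, one token hides a signal $\pm\bmu$, and each label is flipped with probability $p<1/2$. We train the query, key and value matrices of a softmax self-attention layer together by gradient descent. We prove that the model fits all $N$ noisy labels, identify the token it selects in every training sample, and compute its asymptotic test error. The error drops from $1/2$ to the noise level $p$ at the sharp threshold
\[
N=\frac{2\,d\,M\log M}{(1-2p)^2\|\bmu\|^4}.
\]
A two-layer ReLU CNN with average pooling, or the same Transformer with uniform attention, needs of order $dM^2/\|\bmu\|^4$ samples. Training the attention therefore saves a factor $M/\log M$. In the other direction, low-degree polynomials of the data cannot predict the label from fewer than $dM/\|\bmu\|^4$ samples, up to logarithmic factors. Gradient descent on self-attention thus nearly reaches the computational limit of the problem, as measured by low-degree polynomials, while interpolating label noise.
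\end{abstract}

\section{Introduction}

A Vision Transformer \citep{dosovitskiy} splits an image into many patches and uses attention to decide which of them matter. Like other large networks, it can fit its training set exactly and still generalize, a phenomenon called \emph{benign overfitting} \citep{bartlett}. \citet{jiang} analyzed this phenomenon for a softmax self-attention layer trained by gradient descent. Two questions motivate that work and its successors. Exactly when does an overfitted Transformer generalize? And does attention let it generalize from fewer samples than a convolutional network (CNN)?

The existing answers \citep{jiang,magen,sakamoto,zhang} assume that the number of tokens $M$ is bounded. In that case averaging the tokens weakens the signal by only a constant factor, so token selection has little room to help. The second question is really about long sequences. They are harder to analyze, because the signal token starts with a fraction $1/M$ of the attention and must beat the luckiest of $M-1$ noise tokens, any of which suffices to memorize the label.

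We answer both questions for the architecture of \citet{jiang} as $M\to\infty$. The answers depend on a single parameter,
\begin{equation}\label{eq:lambda}
\lambda=\frac{N\|\bmu\|^4}{Md},
\end{equation}
where $N$ is the sample size, $d$ the token dimension and $\bmu$ the signal. We make three contributions.
\begin{itemize}
\item \textbf{A sharp threshold.} We follow joint gradient descent on $\bm W_Q,\bm W_K,\bm W_V$ from initialization to exponentially small training loss, under any label noise rate $p<1/2$. We obtain a formula for the test error. Overfitting is benign when $(1-2p)^2\lambda\ge2\log M$, and the classifier is no better than a coin flip when $(1-2p)^2\lambda\le(2-\epsilon)\log M$.
\item \textbf{A separation.} A two-layer ReLU CNN with average pooling also interpolates, but it stays at chance level whenever $\lambda=o(M)$. So does the Transformer with its attention frozen at uniform.
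\item \textbf{Near-optimality.} No polynomial of polylogarithmic degree in the training data and the test input correlates with the test label when $\lambda\le1/\mathrm{polylog}(M)$.
\end{itemize}
The proof also shows where the advantage comes from. The trained attention is nearly uniform on test inputs. Its benefit arises during training, where it removes $M-1$ noise tokens from each sample before the value matrix is fitted.

\section{Related Work}

\paragraph{Benign overfitting in neural networks.}
Benign overfitting under gradient descent was proved for two-layer networks by \citet{frei}, and for two-patch CNNs by \citet{cao} and \citet{kou}. The last of these locates the transition of the test error at $N\|\bmu\|^4\asymp d$. For Transformers, \citet{jiang} place the transition of the test \emph{loss} at $N\|\bmu\|^2\asymp d$, without label noise, and \citet{zhang} extend their analysis to adversarial training. \citet{magen} allow label noise in a model with one query, and study two gradient steps and max-margin solutions. \citet{sakamoto} allow label noise and long training, with a fixed pretrained head. In all of these settings the number of patches is bounded.

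\paragraph{Optimization and statistics of attention.}
\citet{tarzanagh} relate attention training to max-margin token selection, \citet{li} bound the sample complexity of a shallow Vision Transformer, and \citet{varre} show that training scores and values jointly polarizes a softmax. Our analysis determines which token wins this polarization. \citet{wang} separate Transformers from fully connected networks on a sparse selection task, using the population loss. The closest works on long sequences are \citet{oymak}, who analyze a few gradient steps of prompt-attention, and \citet{barnfield}, who prove a representational advantage over linear classifiers as the length grows and analyze stagewise training at fixed length. Neither gives a threshold for training to interpolation with growing length.

\paragraph{Computational limits.}
The Gram matrix of our tokens contains a planted submatrix. Low-degree lower bounds for estimating such a submatrix are due to \citet{schramm}, and \citet{sohn} found the sharp constant, which corresponds to $\lambda=1/e$. Our lower bound is less precise but applies to the prediction problem itself. It uses the cumulant inequality of \citet{schramm} and integrates out a Gaussian signal in the manner of \citet{even}. The selection rule that gradient descent turns out to follow is an analogue of the degree rule of \citet{kucera} for planted cliques.

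\section{Problem Setup}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\mx{\cdot}$ is the largest absolute entry. The total number of training tokens is $P=NM$. Limits are taken as $M\to\infty$, and ``with high probability'' means with probability $1-o(1)$.

\begin{definition}[\textbf{Data Generation Model}]\label{def:data}
Fix $\bmu\in\R^d$ and $p\in[0,1/2)$. A pair $(\bm X,y)\sim\mathcal D$, with $\bm X=(\bx_1,\dots,\bx_M)^\top$, is drawn as follows.
\begin{enumerate}
\item Draw a clean label $y^*\in\{\pm1\}$ and a position $j^*\in[M]$, independently and uniformly.
\item Set $\bx_j=\bxi_j+\bm1\{j=j^*\}\,y^*\bmu$, with independent $\bxi_j\sim\mathcal N(0,\bm I_d)$.
\item Set $y=-y^*$ with probability $p$, and $y=y^*$ otherwise.
\end{enumerate}
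\end{definition}

This differs from the model of \citet{jiang} in four ways. Labels can be flipped. No noise token is larger than the others. The class signals are $\pm\bmu$, as in \citet{cao}. Finally, the signal token also carries noise, as in \citet{sakamoto} and \citet{barnfield}. Without that noise two samples would reveal $\bmu$, and the question of optimal sample size would be trivial.

\textbf{Two-layer Transformer.} We use the network of \citet{jiang}:
\begin{equation}\label{eq:vit}
f(\bm X,\theta)=\frac1M\sum_{l=1}^M\mathrm{softmax}\big(\bx_l^\top\bm W_Q\bm W_K^\top\bm X^\top\big)\,\bm X\bm W_V\bm w_O .
\end{equation}
The trained weights $\theta$ are $\bm W_Q,\bm W_K\in\R^{d\times d_h}$ and $\bm W_V\in\R^{d\times d_v}$, and $\bm w_O$ is a fixed unit vector.

\textbf{Training algorithm.} Let $S=\{(\bm X_n,y_n)\}_{n=1}^N$ be independent samples from $\mathcal D$, with tokens $\bx_{nj}$. We initialize the entries of $\bm W_Q,\bm W_K,\bm W_V$ as independent centered Gaussians with variances $\sigma_Q^2,\sigma_K^2,\sigma_V^2$, and iterate
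\[
\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L_S(\theta^{(t)}),\qquad
L_S(\theta)=\frac1N\sum_{n=1}^N\log\big(1+e^{-y_nf(\bm X_n,\theta)}\big).
\]
The test error is $\Err(\theta)=\Pr_{(\bm X,y)\sim\mathcal D}(yf(\bm X,\theta)\le0)$. No classifier has error below $p$.

\section{Main Results}

\begin{condition}\label{cond}
Let $p$ be fixed and put $\kappa=(\sigma_Q^2+\sigma_K^2)\,d\,d_h$. We assume:
(1) $M\le N\le M^{O(1)}$.
(2) Each of $d$, $d_h$ and $\kappa$ lies between $P^{10}$ and $P^{O(1)}$.
(3) $\sigma_Q\sigma_Kd\sqrt{d_h}\le1/(P\sqrt d)$ and $\sigma_V\le1/(Pd\sqrt\kappa)$.
(4) $\eta\le1/(\kappa dP)$.
(5) $\lambda\le M^{3/2}$.
\end{condition}

Item (2) is polynomial over-parameterization. It makes the tokens nearly orthogonal and lets the attention move faster than the values, as in \citet{jiang}. Item (3) makes the initial logits and values small. For example, $\sigma_K^2=1/d$ with $\sigma_Q,\sigma_V$ small or zero is allowed, and so is $\sigma_Q=\sigma_K$ when $d_h\ge P^2\kappa^2d$. Item (5) only excludes signals far above all the thresholds below.

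Our results hold simultaneously for all iterations in the exponentially long window
\[
\mathcal T=\{t:\ 10\le\eta dt/N\le e^N\}.
\]
We say that training \emph{interpolates} if, for every $t\in\mathcal T$, all $N$ observed labels are predicted correctly and $L_S(\theta^{(t)})\le3N/(\eta dt)$.

\begin{theorem}[\textbf{Benign Overfitting}]\label{thm:benign}
Under Condition \ref{cond}, suppose $(1-2p)^2\lambda\ge2\log M$. With high probability, training interpolates and $\Err(\theta^{(t)})=p+o(1)$ for all $t\in\mathcal T$.
\end{theorem}

\begin{theorem}[\textbf{Harmful Overfitting}]\label{thm:harmful}
Under Condition \ref{cond}, suppose $(1-2p)^2\lambda\le(2-\epsilon)\log M$ for a fixed $\epsilon>0$. With high probability, training interpolates and $\Err(\theta^{(t)})=1/2+o(1)$ for all $t\in\mathcal T$.
\end{theorem}

Both follow from a description of the trained model that also covers the critical window. For independent standard normal variables $Z_1,\dots,Z_M$, let $\psi_M(x)=\Pr(Z_1+x>\max_{j\ge2}Z_j)$.

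\begin{theorem}[\textbf{Token Selection and Test Error}]\label{thm:main}
Under Condition \ref{cond}, with high probability training interpolates and the following hold uniformly over $t\in\mathcal T$.
\begin{enumerate}
\item In every training sample $n$, every query puts attention at least $1-P^{-5}$ on the token
\begin{equation}\label{eq:rule}
J_n=\argmax_{j\in[M]}\Big\langle y_n\bx_{nj},\ \sum_{n'=1}^N\sum_{k=1}^My_{n'}\bx_{n'k}\Big\rangle .
\end{equation}
\item The test error is
\begin{equation}\label{eq:err}
\Err(\theta^{(t)})=p+(1-2p)\,\Phi\Big(-(1-p)\sqrt\lambda\;\psi_M\big((1-2p)\sqrt\lambda\big)\Big)+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

Next we consider the $M$-patch version of the CNN of \citet{kou}:
\[
f_{\rm CNN}(\bm X)=\frac1{mM}\sum_{r=1}^m\sum_{j=1}^Mo_r\,\sigma(\ip{\bm w_r}{\bx_j}),\qquad\sigma(z)=\max\{z,\alpha z\},\quad\alpha\in[0,1].
\]
Half of the fixed signs $o_r$ are $+1$ and half are $-1$. The case $\alpha=0$ is ReLU. The case $\alpha=1$ is a linear classifier on the average token, which is what \eqref{eq:vit} computes under uniform attention.

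\begin{theorem}[\textbf{Separation from CNNs}]\label{thm:cnn}
Let $N,d,\lambda$ satisfy Condition \ref{cond}, and let $\log^2P\le m\le P^{O(1)}$. Initialize the filters independently from $\mathcal N(0,\sigma_0^2\bm I)$ with $0<\sigma_0\le1/d$, and run gradient descent with $\eta\le mP/d$. With high probability the training loss tends to zero as $t\to\infty$, and every iterate with training loss at most $1/4$ has test error at least $1/2-C\sqrt{(1+\lambda)/M}$, where $C$ is a constant.
\end{theorem}

For example, take $\|\bmu\|^4=d=M^{30}$. The Transformer reaches the noise level with $O(M\log M)$ samples, while the CNN is at chance level for all $M\le N=o(M^2)$.

Our last theorem concerns every learner that is a low-degree polynomial. Such polynomials are a standard proxy for polynomial-time algorithms, with degree of order $\log M$ representing spectral and message-passing methods \citep{schramm,sohn}. We draw the signal at random so that it cannot be built into the learner. Condition \ref{cond} is not needed here.

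\begin{theorem}[\textbf{Near-Optimality}]\label{thm:ld}
There are absolute constants $c_0,C>0$ such that the following holds. Let $\bmu\sim\mathcal N(0,\bar\mu^2\bm I/d)$, $\lambda=N\bar\mu^4/(Md)$, $M\ge256$ and $2\le D\le d$. Let $F(S,\bm X)$ be, for each value of the training labels, a polynomial of degree at most $D$ in the entries of $\bm X_1,\dots,\bm X_N$ and of a test input $\bm X$ with label $y$. If
\[
\lambda\Big(1+\frac{D^2M}N\Big)\Big(1+\frac{8D}{\log M}\Big)^4\le c_0,
\qquad\text{then}\qquad
\big(\E[yF]\big)^2\le\frac CM\,\E[F^2].
\]
\end{theorem}

For $D=O(\log M)$ and $N\ge M\log^2M$, the hypothesis only asks that $\lambda$ be below a constant. The Transformer is then within a factor $O(\log M)$ of this limit. For any polylogarithmic $D$ and $N\ge M$, it is within a polylogarithmic factor.

\paragraph{Comparison with other results.}
The benign regimes of \citet{jiang} and \citet{magen} require $N\|\bmu\|^2\gtrsim d$. Our whole transition takes place at $N\|\bmu\|^2\ll d$. The dimension assumptions of \citet{jiang} imply $\|\bmu\|^4\gtrsim N^4d$ up to logarithms, and \citet{sakamoto} assume $\|\bmu\|^4\gtrsim d^{3/2}$, whereas at our threshold $\|\bmu\|^4=O(d\log M)$. The data models differ, so our theorems do not contain theirs. The choice of criterion also matters. On both sides of our threshold the test loss tends to $\log2$ (Appendix \ref{app:test}), so the transition is visible only in the test error.

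\section{Proof Sketch}

We describe the main ideas here. The appendix contains the full proofs.

\subsection{From weight matrices to logits and values}
Following \citet{jiang}, we track the query, key and scalar value of each token. As long as the queries and keys stay close to their initial values, each attention logit moves by its own gradient, up to an error that is a small multiple of the \emph{largest} such gradient. The samples are then only weakly coupled. The coupling cannot be dropped, however. Without it all $M$ tokens of a sample would be interchangeable, and it is the only route by which the signal enters the dynamics.

\subsection{Three stages of training}
\paragraph{Stage 1: an instability amplifies the coupling.} Uniform attention is unstable. A token with a larger value gains attention, and a token with more attention gains value. The coupling seeds this instability with the scores in \eqref{eq:rule}, which are only of size $\sqrt{P/d}$ for noise tokens. We show that logits and values grow exponentially along the vector of scores, accurately enough to resolve the top two scores in every sample.

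\paragraph{Stage 2: the leader keeps its lead.} Samples leave the linear regime at different times, and a saturated softmax has a tiny gradient that the coupling could overwhelm. We handle both issues with a minimum principle. Consider the smallest lead of $J_n$ over another token, across all samples and queries. The softmax in which it occurs is the least saturated one, so its gradient is within a controlled factor of the largest gradient and dominates the error. The smallest lead therefore always increases. The same inequality bounds the total movement of the queries and keys.

\paragraph{Stage 3: the selected tokens are fitted.} Selection is complete while all outputs are still $o(1)$. After that every margin follows the same scalar recursion, and $\bm W_V\bm w_O$ is nearly proportional to $\sum_ny_n\bx_{nJ_n}$.

\subsection{Generalization}
Normalized to unit length, the signed sum of all $P$ tokens has inner product about $(1-2p)\sqrt\lambda$ with $\bmu$. The filters of the CNN are aligned with $\bmu$ no better than this, up to constants, and averaging over a test input costs a further factor $\sqrt M$. The Transformer uses the same weak estimate only to \emph{rank} the tokens of each training sample. The signal token wins once $(1-2p)\sqrt\lambda$ exceeds the maximum of $M-1$ standard normal variables, which is about $\sqrt{2\log M}$. The values are then built from $N$ tokens instead of $NM$, and this recovers the factor $\sqrt M$.

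\section{Conclusion}
We determined the test error of an interpolating self-attention layer on long sequences. Its benign overfitting threshold is smaller than that of an average-pooled CNN by a factor of at least order $M/\log M$, and is within logarithmic factors of the low-degree limit.

The results have several limitations. We need small initial logits and a polynomially large dimension, and we have not optimized the exponent $10$. Theorem \ref{thm:cnn} does not cover every activation or pooling rule. Theorem \ref{thm:ld} is evidence of hardness for general efficient algorithms, not a proof of it. The main open case is $d\ll NM$, where the samples interact strongly and attention would have to locate the signal at test time as well.

\newpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

In Appendices \ref{app:basic}--\ref{app:cnn}, $M$ is sufficiently large, and $C,c>0$ are constants that may depend on $p$ and on the exponents hidden in Condition \ref{cond}. We often use $M\le\sqrt P$ and $\log P=O(\log M)$. Put
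\[
\omega=\sqrt{P/d}\le P^{-9/2},\qquad\zeta=P^{-4}\log P .
\]
By \eqref{eq:lambda} and Condition \ref{cond},
\begin{equation}\label{eq:mu}
N\|\bmu\|^2/d=\sqrt\lambda\,\omega,\qquad\|\bmu\|/\sqrt d\le(P/d)^{1/4}\le P^{-2}.
\end{equation}

\section{Basic Calculation}\label{app:basic}

\subsection{Notations}
We append an independent test sample with index $n=0$. It does not enter the loss. Tokens are indexed by $a=(n,j)$, and $\mathbf X$ is the matrix whose rows are all $P+M$ tokens. Let
\[
\bm G=\mathbf X\mathbf X^\top/d,\qquad\bm Q=\mathbf X\bm W_Q,\qquad\bm K=\mathbf X\bm W_K,\qquad\bv=\bm W_V\bm w_O .
\]
The logits are $A_{nlj}=(\bm Q\bm K^\top)_{(n,l),(n,j)}$. The attention weights $\varphi_{nlj}$ are their softmax over $j$, and $\bar\varphi_{nj}=M^{-1}\sum_l\varphi_{nlj}$. For training tokens define
\[
\tx_{nj}=y_n\bx_{nj},\qquad V_a=\ip{\tx_a}\bv,\qquad E_{ab}=\ip{\tx_a}{\tx_b}/d-\bm1\{a=b\},\qquad s_a=\sum_bE_{ab}.
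\]
Then $\|\bm E\|_\infty\le\|\bm G-\bm I\|_\infty$, and the token in \eqref{eq:rule} is $J_n=\argmax_js_{nj}$. The margin of sample $n$ is $z_n=y_nf(\bm X_n,\theta)=\sum_j\bar\varphi_{nj}V_{nj}$.

For an array $B_{nlj}$, let $\osc(B)=\max_{n\ge1,\,l,j,k}|B_{nlj}-B_{nlk}|$. An array indexed by $(n,j)$ is treated as constant in $l$. We write $\Delta$ for the change from step $t$ to step $t+1$, and omit $t$ when it is clear.

Let $g(z)=1/(1+e^z)$ and $h=\eta d/N$. We compare all margins with the sequence
\[
u_0=0,\qquad u_{t+1}=u_t+h\,g(u_t).
\]
Since $e^ug(u)\in[1/2,1]$ for $u\ge0$, each step increases $e^{u_t}$ by between $h/2$ and $2h$. Hence
\begin{equation}\label{eq:u}
1+ht/2\le e^{u_t}\le1+2ht .
\end{equation}
So $u_t\le P$ up to $T_{\max}=\max\mathcal T$, and $u_t\ge1$ on $\mathcal T$. Finally, we rescale values and time:
\[
\nu=\sqrt{\kappa/M},\qquad w_a=\nu V_a,\qquad\tau_t=\nu u_t/M,\qquad\vartheta_t=\tau_{t+1}-\tau_t,\qquad r_n=g(z_n)/g(u_t).
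\]
Condition \ref{cond}(4) gives $h\nu^2\le P^{-2}$, $h\le P^{-10}$ and $\vartheta_t\le1$.

\subsection{Update Rules}
\begin{lemma}\label{lem:update}
We have $\bv^{(t)}=\bv^{(0)}+d^{-1}\sum_ac_a^{(t)}\tx_a$, where $c^{(0)}=0$ and $\Delta c_{nj}=h\,g(z_n)\bar\varphi_{nj}$. Moreover,
\begin{align}
\Delta w&=\vartheta_t(\bm I+\bm E)\pi,\qquad\text{where }\pi_{nj}=Mr_n\bar\varphi_{nj},\label{eq:w}\\
\Delta\bm Q&=\kappa^{-1}\bm G\bm\Gamma\bm K,\qquad\Delta\bm K=\kappa^{-1}\bm G\bm\Gamma^\top\bm Q.\label{eq:qk}
\end{align}
Here $\bm\Gamma$ is block diagonal with one block per sample. The test block is zero, and block $n\ge1$ has entries
\begin{equation}\label{eq:gamma}
\Gamma_{nlj}=\vartheta_t\,r_nM\varphi_{nlj}\,(w_{nj}-\bar w_{nl}),\qquad\bar w_{nl}=\sum_k\varphi_{nlk}w_{nk}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\|\bm w_O\|=1$, we have $\Delta\bv=-\eta\nabla_{\bv}L_S=(\eta/N)\sum_{n,j}g(z_n)\bar\varphi_{nj}\tx_{nj}$. This gives the first claim. It also gives \eqref{eq:w}, because $\vartheta_tMr_n=h\nu g(z_n)$. Differentiating the softmax,
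\[
-\frac{\partial L_S}{\partial A_{nlj}}=\frac{g(z_n)}P\varphi_{nlj}\Big(V_{nj}-\sum_k\varphi_{nlk}V_{nk}\Big)=\frac{\Gamma_{nlj}}{\eta d\kappa}.
\]
Thus $\Delta\bm W_Q=\mathbf X^\top\bm\Gamma\bm K/(d\kappa)$ and $\Delta\bm W_K=\mathbf X^\top\bm\Gamma^\top\bm Q/(d\kappa)$. Multiply by $\mathbf X$.
\end{proof}

\section{Concentration Inequalities}

Write $\kappa_Q=\sigma_Q^2dd_h$ and $\kappa_K=\sigma_K^2dd_h$, so that $\kappa=\kappa_Q+\kappa_K$.

\begin{lemma}[Tokens and Initialization]\label{lem:init}
The following hold with high probability.
\begin{enumerate}
\item[(a)] $\|\bm G-\bm I\|_\infty\le C\omega\sqrt{P\log P}\le CP^{-4}\sqrt{\log P}$, and $|\ip{\bxi_a}\bmu|\le C\|\bmu\|\sqrt{\log P}$ for all $a$.
\item[(b)] At $t=0$, both $\|\bm Q\bm Q^\top-\kappa_Q\bm I\|_\infty$ and $\|\bm K\bm K^\top-\kappa_K\bm I\|_\infty$ are at most $C\kappa P^{-4}\sqrt{\log P}$.
\item[(c)] At $t=0$, all $|A_{nlj}|$ and $|w_a|$ are at most $\omega/P$. Also $\|\bv^{(0)}\|\le1/(P\sqrt d)$ and $|\ip{\bv^{(0)}}\bmu|\le\|\bmu\|/d$.
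\end{enumerate}
\end{lemma}
\begin{proof}
We use Gaussian and Bernstein tail bounds, with a union bound over $O(P^2)$ events.

(a) These bounds give the second claim, and $|\ip{\bxi_a}{\bxi_b}/d-\bm1\{a=b\}|\le C\sqrt{\log P/d}$. The cross terms $\ip{\bxi_a}\bmu/d$ obey the same bound by \eqref{eq:mu}. Products of two signals add at most $(N+1)\|\bmu\|^2/d\le2\omega\sqrt P$ to a row sum.

(b) Given $\mathbf X$, the columns of $\bm Q$ are independent $\mathcal N(0,\sigma_Q^2d\,\bm G)$ vectors. So each entry of $\bm Q\bm Q^\top-\kappa_Q\bm G$ is at most $C\kappa_Q\sqrt{\log P/d_h}$ in size. Combine this with (a). The keys are treated in the same way.

(c) Given $\mathbf X$ and $\bm W_K$, each logit is a centered Gaussian with variance at most $C\sigma_Q^2\sigma_K^2d^2d_h$. Also $\bv^{(0)}\sim\mathcal N(0,\sigma_V^2\bm I)$. By Condition \ref{cond}(3), the logits and the $w_a$ are at most $C\sqrt{\log P}/(P\sqrt d)\le\omega/P$. The bounds on $\bv^{(0)}$ follow likewise.
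\end{proof}

Write $\tx_a=\varepsilon_a\bmu+\tilde\bxi_a$. Here $\varepsilon_a$ is $0$ for a noise token, $+1$ for the signal token of a clean sample, and $-1$ for the signal token of a flipped sample. The $\tilde\bxi_a$ are independent standard Gaussian vectors, independent of $\varepsilon$. Define
\[
\bar s=M^{4/5}\omega\le P^{-4},\qquad\hat\psi=\frac1N\sum_{n=1}^N\varepsilon_{nJ_n}.
\]

\begin{lemma}[Scores]\label{lem:score}
With high probability,
\begin{equation}\label{eq:gap}
\osc(s)\le\bar s,\qquad s_{nJ_n}-s_{nj}\ge\bar s\log^2P/P\quad\text{for all $n$ and all $j\ne J_n$.}
\end{equation}
Moreover, $\Phi(-\sqrt\lambda\,\hat\psi)-\Phi\big(-(1-p)\sqrt\lambda\,\psi_M((1-2p)\sqrt\lambda)\big)\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\bm\Xi=\sum_a\tilde\bxi_a$ and $\bm m=\sum_a\tx_a=(\sum_a\varepsilon_a)\bmu+\bm\Xi$, so that $s_a=\ip{\tx_a}{\bm m}/d-1$. The vectors $\tilde\bxi_a-\bm\Xi/P$ are jointly independent of $(\varepsilon,\bm\Xi)$. Take an extra independent standard normal variable $Z'$ and put
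\[
Z_a=\ip{\tilde\bxi_a-\bm\Xi/P}{\bm m/\|\bm m\|}+Z'/\sqrt P .
\]
Given $(\varepsilon,\bm\Xi)$, the $Z_a$ are independent standard normal variables, and
\begin{equation}\label{eq:rep}
s_a=\frac{\|\bm m\|}d\,(Z_a+\varepsilon_a\varrho)+(\text{a term that does not depend on }a),\qquad\varrho=\frac{\ip\bmu{\bm m}}{\|\bm m\|}.
\end{equation}
Let $O_{\Pr}$ denote order in probability. We have $\sum_a\varepsilon_a=(1-2p)N+O_{\Pr}(\sqrt N)$ and $\ip\bmu{\bm\Xi}=O_{\Pr}(\|\bmu\|\sqrt P)$. By \eqref{eq:mu}, $\|\bm m\|=\sqrt{Pd}\,(1+O_{\Pr}(1/P))$, and therefore
\begin{equation}\label{eq:rho}
\varrho=(1-2p)\sqrt\lambda\,\big(1+O_{\Pr}(N^{-1/2})\big)+O_{\Pr}(P^{-2}).
\end{equation}
With high probability all $|Z_a|$ are at most $z:=2\sqrt{\log P}$. Since $\lambda\le M^{3/2}$, this gives $\osc(s)\le\bar s$.

For the gap, recall that the normal density at $x$ is at most $(1+\max\{x,0\})\Phi(-x)$. Hence $\Pr(x\le Z_a\le\min\{x+\delta,z\})\le\delta(1+z)\Pr(Z_a\ge x)$ for every real $x$ and $\delta>0$. Condition on $(\varepsilon,\bm\Xi)$ and on the other $Z_b$, and let $x$ be the value that $Z_a$ must exceed for token $a$ to win its sample. Summing over $a$, the probability that all $Z_a\le z$ and some winner leads by at most $\delta\|\bm m\|/d$ is at most $N\delta(1+z)$. Take $\delta=1/(N\log P)$. With high probability all gaps then exceed $\omega/(2N\log P)\ge\bar s\log^2P/P$.

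By \eqref{eq:rep}, the $\varepsilon_{nJ_n}$ are conditionally independent, with mean $\psi_M(\varrho)$ for a clean sample and $-\psi_M(-\varrho)$ for a flipped one. So
\[
\hat\psi=(1-p)\psi_M(\varrho)-p\,\psi_M(-\varrho)+O_{\Pr}(N^{-1/2}).
\]
The function $\psi_M$ is increasing and $1$-Lipschitz, with $\psi_M(0)=1/M$. By passing to subsequences it suffices to treat two cases. If $\lambda\le\log^2M$, then \eqref{eq:rho} gives $\sqrt\lambda\,\big(\hat\psi-(1-p)\psi_M((1-2p)\sqrt\lambda)\big)\to0$ in probability. If $\lambda>\log^2M$, then $\hat\psi\to1-p$ in probability and $\psi_M((1-2p)\sqrt\lambda)\to1$, so both values of $\Phi$ tend to zero.
\end{proof}

\section{Training Dynamics}\label{app:dyn}

This section is deterministic. We assume the conclusions of Lemma \ref{lem:init} and \eqref{eq:gap}. Consider two properties of iteration $t$:
\begin{itemize}
\item[(H1)] $|z_n-u_t|\le1$ for all $n\ge1$.
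\item[(H2)] Every row of $\bm Q$ and $\bm K$ is within distance $\sqrt\kappa\,P^{-5}$ of its initial value.
\end{itemize}
Both hold at $t=0$. Let $T$ be the first time at which one of them fails, or $T_{\max}$ if that comes first. We will show that both hold at time $T$, so that $T=T_{\max}$.

Since $\log g$ is $1$-Lipschitz, (H1) gives $1/e\le r_n\le e$ for $t<T$. Let $c_n=\sum_jc_{nj}$. As $V=V^{(0)}+(\bm I+\bm E)c$, for $t\le T$ we have
\begin{equation}\label{eq:cV}
0\le c_{nj}\le c_n\le e\,u_t,\qquad|V_{nj}-c_{nj}|\le P^{-5}+e\,\zeta u_t .
\end{equation}

\begin{lemma}[Logit Updates]\label{lem:logit}
For $t<T$ we have $\mx{\bm\Gamma}\le1/8$, and each row of $\bm Q$ and $\bm K$ moves by at most $4M\mx{\bm\Gamma}/\sqrt\kappa$. For every $n\ge0$,
\begin{equation}\label{eq:A}
|\Delta A_{nlj}-\Gamma_{nlj}|\le\zeta\mx{\bm\Gamma}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cV}, $\mx{\bm\Gamma}\le2h\nu^2\max_a|V_a|\le C/P$. The rows of $\bm Q$ and $\bm K$ have norm at most $2\sqrt\kappa$, we have $\|\bm G\|_\infty\le2$, and $\bm\Gamma$ has at most $M$ nonzero entries in each row and column. So \eqref{eq:qk} gives the bound on the movement. Next,
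\[
\Delta(\bm Q\bm K^\top)=\kappa^{-1}\big(\bm G\bm\Gamma\bm K\bm K^\top+\bm Q\bm Q^\top\bm\Gamma\bm G\big)+\Delta\bm Q\,\Delta\bm K^\top .
\]
By (H2), each entry of $\bm Q\bm Q^\top$ and $\bm K\bm K^\top$ is within $4\kappa P^{-5}$ of its initial value. Hence the bounds of Lemma \ref{lem:init}(b) still hold, with a larger constant. For symmetric $\bm U,\bm U'$ we have $\mx{\bm U\bm\Gamma\bm U'}\le\|\bm U\|_\infty\mx{\bm\Gamma}\|\bm U'\|_\infty$. Since $\kappa_Q+\kappa_K=\kappa$, the first term therefore equals $\bm\Gamma$ up to an entrywise error $CP^{-4}\sqrt{\log P}\,\mx{\bm\Gamma}$. The entries of the last term are at most $16M^2\mx{\bm\Gamma}^2/\kappa\le2P^{-9}\mx{\bm\Gamma}$.
\end{proof}

We measure the lead of the tokens $J_n$ in logits and in values by
\[
\Lambda_t=\min_{n\ge1,\ l,\ j\ne J_n}(A_{nlJ_n}-A_{nlj}),\qquad D_t=\min_{n\ge1,\ j\ne J_n}(w_{nJ_n}-w_{nj}).
\]

\subsection{Stage I}
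Let $\Pi_t=\prod_{i<t}(1+\vartheta_i)$, and let $T_1$ be the first $t$ with $\Pi_t\bar s\ge1/(4P)$. Then $\Pi_{T_1}\bar s\le1/(2P)$ and $\Pi_{T_1}\ge P^3/4$. Since $\Pi_t\ge e^{\tau_t/2}$ and $\bar s\ge P^{-O(1)}$,
\begin{equation}\label{eq:T1}
\tau_{T_1}\le C\log P,\qquad u_{T_1}=M^{3/2}\tau_{T_1}/\sqrt\kappa\le P^{-4}.
\end{equation}

\begin{lemma}[Growth Along the Scores]\label{lem:s1}
For $t\le\min\{T,T_1\}$ we have $\osc(A),\osc(w)\le1/P$. If $T_1\le T$, then $\Lambda_{T_1},D_{T_1}\ge P^{-2}$.
\end{lemma}
\begin{proof}
We prove the first claim by induction. Suppose that it holds up to a step $t<\min\{T,T_1\}$. By \eqref{eq:cV} and \eqref{eq:T1}, $r_n=1+O(P^{-4})$. Expanding the softmax,
\[
M\varphi_{nlj}=1+A_{nlj}-\frac1M\sum_kA_{nlk}+O(\osc(A)^2).
\]
In particular $\pi_a=1+O(\osc(A)+P^{-4})$. Lemma \ref{lem:init}(a) gives $\|\bm E\|_\infty\le\min\{1/P,P\bar s\}$, so
\[
(\bm E\pi)_a=s_a+O\big((\osc(A)+\bar s)/P\big).
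\]
Put $B_{nlj}=A_{nlj}+s_{nj}$ and $\bar B_{nj}=M^{-1}\sum_lB_{nlj}$. Terms that do not depend on $j$ have zero oscillation, and $\mx{\bm\Gamma}\le2\vartheta_t\osc(w)$. Thus \eqref{eq:w}, \eqref{eq:gamma} and \eqref{eq:A} give
\[
\osc(\Delta w-\vartheta_t\bar B)\le\frac{C\vartheta_t}P\big(\osc(B)+\bar s\big),\qquad
\osc(\Delta B-\vartheta_tw)\le\frac{C\vartheta_t}P\osc(w).
\]
Define scalars by $\alpha_0=1$, $\beta_0=0$, $\Delta\alpha=\vartheta_t\beta$ and $\Delta\beta=\vartheta_t\alpha$. Then $\alpha_t\ge1$, $\beta_t\ge0$, $\alpha_t+\beta_t=\Pi_t$ and $0\le\alpha_t-\beta_t\le1$. The error $\delta_t=\max\{\osc(B-\alpha_ts),\ \osc(w-\beta_ts)\}$ satisfies $\delta_0\le2\bar s/P$ and
\[
\delta_{t+1}\le(1+\vartheta_t)\delta_t+\frac{C\vartheta_t}P(\delta_t+\Pi_t\bar s).
\]
So $1+\delta_t/(\Pi_t\bar s)$ grows by a factor of at most $1+C\vartheta_t/P$ in each step. By \eqref{eq:T1},
\[
\delta_{t+1}\le C\,\Pi_{t+1}\bar s\log P/P .
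\]
Note that $A-(\alpha-1)s=B-\alpha s$. At step $t+1$, both $\osc(A)$ and $\osc(w)$ are therefore at most $2\Pi_{t+1}\bar s\le1/P$. This completes the induction.

At time $T_1$, both $\alpha-1$ and $\beta$ are at least $\Pi_{T_1}/3$. By \eqref{eq:gap},
\[
\min\{\Lambda_{T_1},D_{T_1}\}\ge\frac{\Pi_{T_1}\bar s}P\Big(\frac{\log^2P}3-C\log P\Big)\ge P^{-2}.\qedhere
\]
\end{proof}

\subsection{Stage II}
\begin{lemma}[Minimum Principle]\label{lem:s2}
For $T_1\le t\le T$, write $\tau'_t=\tau_t-\tau_{T_1}$. Then
\begin{equation}\label{eq:inv}
\Lambda_t\ge P^{-2},\qquad D_t\ge\frac{1+\tau'_t}{10P^2},\qquad\osc(w)\le3M(1+\tau'_t).
\end{equation}
For $T_1\le t<T$ we also have
\begin{equation}\label{eq:min}
\Lambda_{t+1}-\Lambda_t\ \ge\ \tfrac1{20}\vartheta_te^{-\Lambda_t}D_t\ \ge\ cP^{-7/2}\mx{\bm\Gamma}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:s1} gives \eqref{eq:inv} at $T_1$. Assume \eqref{eq:inv} at a step $t<T$. Fix a sample $n$, write $J=J_n$, and drop the index $n$.

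\emph{Values.} Each query has $\varphi_{lJ}\ge1/M$. For $j\ne J$ it follows that $\varphi_{lJ}-\varphi_{lj}\ge(1-e^{-\Lambda_t})/M\ge1/(2MP^2)$. All entries of $\pi$ lie in $[0,eM]$. By \eqref{eq:w},
\[
\Delta(w_J-w_j)\ge\vartheta_t\Big(\frac1{2eP^2}-2eM\zeta\Big)\ge\frac{\vartheta_t}{10P^2},\qquad\osc(\Delta w)\le3M\vartheta_t .
\]
This proves the last two parts of \eqref{eq:inv} at step $t+1$.

\emph{The largest gradient.} For $j\ne J$ we have $\varphi_{lj}\le e^{-\Lambda_t}$. Also $0\le w_J-\bar w_l\le Me^{-\Lambda_t}\osc(w)$. These bounds hold in every sample. Together with $\osc(w)\le30MP^2D_t$, they give
\begin{equation}\label{eq:gmax}
\mx{\bm\Gamma}\le e\,\vartheta_tM^2e^{-\Lambda_t}\osc(w)\le CP^{7/2}\vartheta_te^{-\Lambda_t}D_t .
\end{equation}
This is the second inequality of \eqref{eq:min}.

\emph{The smallest lead.} Call a lead $A_{lJ}-A_{lj}$, with $j\ne J$, \emph{small} if it is at most $\Lambda_t+1$. For a small lead, $M\varphi_{lj}\ge e^{-\Lambda_t-1}$, and so
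\[
\Gamma_{lJ}-\Gamma_{lj}=\vartheta_tr_nM\big[(\varphi_{lJ}-\varphi_{lj})(w_J-\bar w_l)+\varphi_{lj}(w_J-w_j)\big]\ge e^{-2}\vartheta_te^{-\Lambda_t}D_t .
\]
By \eqref{eq:A}, the actual change of the lead differs from $\Gamma_{lJ}-\Gamma_{lj}$ by at most $2\zeta\mx{\bm\Gamma}$. By \eqref{eq:gmax} this is $o(\vartheta_te^{-\Lambda_t}D_t)$. So every small lead, in every sample, increases by at least $\vartheta_te^{-\Lambda_t}D_t/20$.

By Lemma \ref{lem:logit}, no lead changes by more than $1/2$ in one step. At least one small lead exists, so $\vartheta_te^{-\Lambda_t}D_t/20\le1/2$. The leads that are not small stay above $\Lambda_t+1/2$. This proves the first inequality of \eqref{eq:min}, and with it $\Lambda_{t+1}\ge P^{-2}$.
\end{proof}

\begin{lemma}[Total Movement and Concentration]\label{lem:total}
We have $\sum_{t<T}\mx{\bm\Gamma^{(t)}}\le CP^{7/2}\log^2P$. For all $t\le T$, $n\ge1$ and $l\in[M]$,
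\begin{equation}\label{eq:conc}
1-\varphi_{nlJ_n}\le\min\{1,\ CP^{-6}u_t^{-2}\}.
\end{equation}
\end{lemma}
\begin{proof}
The steps before $T_1$ contribute at most $2\tau_{T_1}/P$ to the sum. After $T_1$, $\Lambda_t$ is increasing, by at most $1/2$ per step. By \eqref{eq:min}, the steps with $\Lambda_t\le\log^2P$ contribute at most $CP^{7/2}\log^2P$. By \eqref{eq:inv} and \eqref{eq:gmax}, the remaining steps contribute at most $CM^3e^{-\log^2P}(1+\tau_T)^2$. This is $o(1)$, because $\tau_T\le\nu P\le P^{O(1)}$.

The bound \eqref{eq:conc} is trivial if $u_t\le P^{-3}$. Otherwise $t>T_1$ and $\tau'_t\ge\tau_t/2$, by \eqref{eq:T1}. For $T_1\le i<t$, Lemma \ref{lem:s2} gives
\[
e^{\Lambda_{i+1}}-e^{\Lambda_i}\ge\vartheta_iD_i/20\ge cP^{-2}\vartheta_i\tau'_{i+1}.
\]
Summing, $e^{\Lambda_t}\ge cP^{-2}(\tau'_t)^2\ge cP^{-2}\kappa u_t^2/M^3$. Hence $1-\varphi_{nlJ_n}\le Me^{-\Lambda_t}\le CP^{-6}u_t^{-2}$.
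\end{proof}

\subsection{Stage III}
\begin{lemma}[Convergence]\label{lem:s3}
We have $T=T_{\max}$. For all $t\le T_{\max}$ and $n\ge1$,
\begin{equation}\label{eq:final}
|z_n-u_t|\le2P^{-2},\qquad|c_{nJ_n}-u_t|+\sum_{j\ne J_n}c_{nj}\le2P^{-2}.
\end{equation}
On the test sample, $|M\bar\varphi_{0j}-1|\le C\log^3P/M$ for all $j$ and all $t\le T_{\max}$.
\end{lemma}
\begin{proof}
Let $t\le T$. The increments of $u$ are at most $P^{-10}$, so \eqref{eq:conc} gives
\[
\sum_{j\ne J_n}c_{nj}^{(t)}\le e\sum_{i<t}(u_{i+1}-u_i)\min\{1,CP^{-6}u_i^{-2}\}\le CP^{-3}.
\]
By \eqref{eq:cV} and \eqref{eq:conc}, we also have $(1-\bar\varphi_{nJ_n})c_n\le CP^{-3}$. Hence $\sum_j\bar\varphi_{nj}c_{nj}=c_n+O(P^{-3})$. Using \eqref{eq:cV} again, with $u_t\le P$, we obtain $|z_n-c_n|\le P^{-2}$.

We claim that $|c_n-u_t|\le P^{-2}$. We have $\Delta c_n=hg(z_n)$, the function $g$ is decreasing, and $x\mapsto x+hg(x)$ is increasing. If $c_n^{(t)}-P^{-2}\le u_t$, then
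\[
c_n^{(t+1)}-P^{-2}\le(c_n^{(t)}-P^{-2})+h\,g(c_n^{(t)}-P^{-2})\le u_{t+1}.
\]
The lower bound is symmetric, and the claim follows by induction. This proves \eqref{eq:final} for $t\le T$. In particular (H1) holds at $T$.

By Lemmas \ref{lem:logit} and \ref{lem:total}, each row of $\bm Q$ and $\bm K$ has moved by at most $CP^4\log^2P/\sqrt\kappa\le\sqrt\kappa\,P^{-5}$ at time $T$. So (H2) holds at $T$ as well, and $T=T_{\max}$.

The test block of $\bm\Gamma$ is zero. By \eqref{eq:A} and Lemma \ref{lem:total}, the test logits are at most $\omega/P+C\zeta P^{7/2}\log^2P\le C\log^3P/M$ in size. This gives the last claim.
\end{proof}

\section{Benign and Harmful Overfitting}\label{app:test}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The event assumed in Appendix \ref{app:dyn} has probability $1-o(1)$ over the training set, the initialization and the test sample. By Markov's inequality, with high probability over the first two, its conditional probability over the test sample is $1-o(1)$. Fix such a training set and initialization, and let $t\in\mathcal T$, so that $u_t\ge1$.

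By \eqref{eq:final} all margins are positive. By \eqref{eq:u}, $L_S\le\max_ne^{-z_n}\le3/(ht)$. So training interpolates. Item 1 follows from \eqref{eq:conc}.

Now consider $\bv=\bv^{(0)}+d^{-1}\sum_ac_a\tx_a$. We have $\|\sum_ac_a\tx_a\|^2=d\,c^\top(\bm I+\bm E)c$, and the operator norm of $\bm E$ is at most $\zeta$. So Lemma \ref{lem:init} and \eqref{eq:final} give
\begin{align*}
\|\bv\|&=u_t\sqrt{N/d}\,\big(1+O(1/P)\big),\\
\ip\bmu\bv&=\frac{u_tN\|\bmu\|^2}d\big(\hat\psi+O(P^{-2})\big)+O\Big(\frac{u_tN\|\bmu\|\sqrt{\log P}}d\Big).
\end{align*}
By \eqref{eq:lambda} and \eqref{eq:mu}, uniformly in $t$,
\[
R:=\frac{\ip\bmu\bv}{\sqrt M\|\bv\|}=\sqrt\lambda\,\hat\psi+o(1),\qquad|R|\le2M^{3/4}.
\]
On the test sample $f=\sum_j\bar\varphi_{0j}\ip{\bx_{0j}}\bv$. The variables $Y_j=y^*\ip{\bxi_{0j}}\bv/\|\bv\|$ are independent and standard normal. By Lemma \ref{lem:s3}, outside a set of test samples of probability $o(1)$,
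\[
\Big|\frac{\sqrt M\,y^*f}{\|\bv\|}-R-\frac1{\sqrt M}\sum_jY_j\Big|\le\frac{C\log^3P}M\Big(|R|+\frac1{\sqrt M}\sum_j|Y_j|\Big).
\]
The right side has mean $O(M^{-1/4}\log^3P)=o(1)$. Hence $\Pr(y^*f\le0)$ and $\Pr(y^*f<0)$ both equal $\Phi(-R)+o(1)$. The label flip is independent of the input, so
\[
\Err(\theta^{(t)})=p+(1-2p)\Phi(-\sqrt\lambda\,\hat\psi)+o(1).
\]
The last part of Lemma \ref{lem:score} gives \eqref{eq:err}.
\end{proof}

The same estimates give $\E|f|\le|\ip\bmu\bv|+M\|\bv\|=o(1)$ on a test sample. So the test loss tends to $\log2$ for every $\lambda$ allowed by Condition \ref{cond}.

\begin{proof}[Proof of Theorems \ref{thm:benign} and \ref{thm:harmful}]
Let $x=(1-2p)\sqrt\lambda$. With probability $1-o(1)$, the maximum of $M-1$ standard normal variables is below $\sqrt{2\log M}$. So if $x^2\ge2\log M$, then $\psi_M(x)\ge1/2-o(1)$, and $\sqrt\lambda\,\psi_M(x)\to\infty$.

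If $x^2\le(2-\epsilon)\log M$, put $x_0=\sqrt{(2-\epsilon/2)\log M}$. Then $\psi_M(x)\le\Phi(x-x_0)+\Phi(x_0)^{M-1}\le M^{-c_\epsilon}$ for some $c_\epsilon>0$, and $\sqrt\lambda\,\psi_M(x)\to0$. In both cases apply \eqref{eq:err}.
\end{proof}

\section{Proof of the Separation from CNNs}\label{app:cnn}

As in \citet{kou}, we show that filters of the correct sign that start active on a token stay active on it. In this section $z_n$ is the margin of the CNN and $h=\eta d/(mP)\le1$. Gradient descent gives
\[
\bm w_r=\bm w_r^{(0)}+\frac{o_r}d\sum_{n,j}c_{njr}\tx_{nj},\qquad\Delta c_{njr}=h\,g(z_n)\,\sigma'(\ip{\bm w_r}{\bx_{nj}}).
\]
Let $c_n^{(t)}=h\sum_{i<t}g(z_n^{(i)})$, so that $0\le c_{njr}\le c_n$. Let $c_{\max}$ and $c_{\min}$ be the largest and smallest $c_n$.

With high probability Lemma \ref{lem:init}(a) holds, and for all $r$ and $a$,
\[
\|\bm w_r^{(0)}\|\le2/\sqrt d,\qquad|\ip{\bm w_r^{(0)}}{\bx_a}|\le1/10,\qquad|\ip{\bm w_r^{(0)}}\bmu|\le C\|\bmu\|\sqrt{\log P}/d .
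\]
The set $I_{nj}=\{r:o_r=y_n,\ \ip{\bm w_r^{(0)}}{\bx_{nj}}>0\}$ has a $\mathrm{Binomial}(m/2,1/2)$ size. So with high probability all these sets have size at least $m/8$. On these events,
\begin{equation}\label{eq:pre}
\big|\ip{\bm w_r}{\bx_{nj}}-\ip{\bm w_r^{(0)}}{\bx_{nj}}-o_ry_nc_{njr}\big|\le\zeta c_{\max}.
\end{equation}

\begin{lemma}\label{lem:cnn}
At every step, $c_{\max}\le21c_{\min}$, and $c_{njr}=c_n$ for all $r\in I_{nj}$. Moreover,
\begin{equation}\label{eq:cnnz}
c_n/9-1/10\le z_n\le2c_n+1/10 .
\end{equation}
\end{lemma}
\begin{proof}
The first two claims hold at $t=0$. Assume them at step $t$. For $o=\pm1$ and $x\ge0$, the number $o\,\sigma(ox)$ lies in $[0,x]$, and it equals $x$ when $o=1$. Since $\sigma$ is $1$-Lipschitz and $|I_{nj}|\ge m/8$, \eqref{eq:pre} gives \eqref{eq:cnnz}.

For $r\in I_{nj}$, \eqref{eq:pre} also gives $\ip{\bm w_r}{\bx_{nj}}>c_n-21\zeta c_n\ge0$. So the second claim holds at step $t+1$.

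At step $1$ every $c_n$ lies in $[h/3,h]$, so the first claim holds there. For $t\ge1$, take two samples $n$ and $k$. If $c_n\ge18c_k$, then $z_n\ge z_k-1/5$ by \eqref{eq:cnnz}. Hence $g(z_n)\le2g(z_k)$, and the inequality $c_n\le21c_k$ is preserved. If $c_n<18c_k$, then $c_n+h\le21c_k$, because $c_k\ge h/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cnn}]
If some $c_n$ stayed bounded, \eqref{eq:cnnz} would bound $g(z_n)$ away from zero, a contradiction. So all margins tend to infinity and the loss tends to zero. If the loss is at most $1/4$, then some $z_n\ge1$, so $c_{\max}\ge2/5$. Fix such an iterate and put $b=c_{\max}\omega$.

Write $Mf_{\rm CNN}(\bm X)=\sum_j\phi(\bx_j)$, where $\phi(\bx)=m^{-1}\sum_ro_r\sigma(\ip{\bm w_r}\bx)$. The eigenvalues of $\bm I+\bm E$ lie in $[1/2,2]$. Hence $\|\bm w_r\|\le2b$, and $\phi$ is $2b$-Lipschitz. For $\bxi\sim\mathcal N(0,\bm I)$,
\[
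\E\nabla\phi(\bxi)=\frac{1+\alpha}2\Big(\frac1m\sum_ro_r\bm w_r^{(0)}+\frac1d\sum_{n,j}\bar c_{nj}\tx_{nj}\Big),\qquad\bar c_{nj}=\frac1m\sum_rc_{njr}\ge\frac{c_{\min}}8 .
\]
This vector has norm at least $cb$. By Gaussian integration by parts and Bessel's inequality, $\mathrm{Var}\,\phi(\bxi)\ge\|\E\nabla\phi(\bxi)\|^2\ge c^2b^2$. By Gaussian concentration, the third absolute central moment of $\phi(\bxi)$ is at most $Cb^3$. Let $H=\sum_j\phi(\bxi_j)$, where the $\bxi_j$ are the noise vectors of a test input. The Berry--Esseen theorem gives
\[
\Pr(|H|\le x)\le C(1+x/b)/\sqrt M\qquad\text{for all }x\ge0 .
\]
The signal affects only one token. By Lemma \ref{lem:init}(a) and \eqref{eq:mu},
\[
|Mf_{\rm CNN}(\bm X)-H|\le\max_r|\ip{\bm w_r}\bmu|\le\frac{c_{\max}}d\Big(N\|\bmu\|^2+CP\|\bmu\|\sqrt{\log P}\Big)\le b(\sqrt\lambda+1).
\]
So $f_{\rm CNN}(\bm X)$ has the sign of $H$, except with probability $C\sqrt{(1+\lambda)/M}$. Since $H$ is independent of the uniform label $y$, we have $\Pr(yH\le0)\ge1/2$. The theorem follows.
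\end{proof}

\section{Proof of Near-Optimality}

Constants in this section are absolute. We write $\cum$ for the joint cumulant, and use the following result in tensor notation.

\begin{lemma}[\citealp{schramm}, Theorem 2.2]\label{lem:sw}
Let $x$ be a random scalar and $\bm Z$ a random vector, with all moments finite. Let $\bm Y$ be $\bm Z$ plus an independent standard Gaussian vector. Every polynomial $F$ of degree at most $D$ satisfies
\[
\big(\E[xF(\bm Y)]\big)^2\le\E[F(\bm Y)^2]\sum_{k=0}^D\frac{\|\mathsf T_k\|^2}{k!},\qquad\mathsf T_k(i_1,\dots,i_k)=\cum(x,Z_{i_1},\dots,Z_{i_k}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ld}]
Put $K=1+8D/\log M$. For $0\le i\le D$, the function $k\mapsto k^iM^{-(k-1)/8}$ is at most $K^i$ on $[1,K]$ and is decreasing beyond $K$. Since $M\ge256$,
\begin{equation}\label{eq:K}
\sum_{k\ge1}k^iM^{-(k-1)/4}\le2K^i .
\end{equation}

\emph{Step 1: an additive Gaussian model.} Let $y^*$ be the clean test label. Then $\E[yF]=(1-2p)\E[y^*F]$. Condition on the clean and observed training labels, and multiply each $\bm X_n$ by its clean label. The tokens of the samples $0,\dots,N$ now form the matrix $\bm\varepsilon\bmu^\top$ plus standard Gaussian noise. Here $\varepsilon_a$ indicates the signal position, multiplied by $y^*$ in the test sample $0$. This law does not depend on the training labels. By the Cauchy--Schwarz inequality over the labels, it suffices to bound the sum in Lemma \ref{lem:sw} by $C/M$, with $x=y^*$ and $\bm Z=\bm\varepsilon\bmu^\top$.

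\emph{Step 2: integrating out the signal.} For a scalar $t$ and vectors $\bm H_a$,
\[
\log\E\exp\Big(ty^*+\sum_a\varepsilon_a\ip{\bm H_a}\bmu\Big)=\log\E\exp\Big(ty^*+\frac{\bar\mu^2}{2d}\sum_{a,b}\varepsilon_a\varepsilon_b\ip{\bm H_a}{\bm H_b}\Big).
\]
Comparing Taylor coefficients, $\mathsf T_k=0$ when $k$ is zero or odd, and
\[
\mathsf T_{2q}\big((a_1,i_1),\dots,(a_{2q},i_{2q})\big)=\Big(\frac{\bar\mu^2}d\Big)^q\sum_{\mathcal P}\cum\big(y^*,(\varepsilon_{a_k}\varepsilon_{a_l})_{\{k,l\}\in\mathcal P}\big)\,\delta_{\mathcal P}(i).
\]
The sum is over the $(2q-1)!!$ pairings $\mathcal P$ of $[2q]$, and $\delta_{\mathcal P}(i)=\prod_{\{k,l\}\in\mathcal P}\bm1\{i_k=i_l\}$. For each pairing, the cumulant factor has the same squared norm as a function of $(a_1,\dots,a_{2q})$, namely
\[
\Sigma_q=\sum_{a_1,b_1,\dots,a_q,b_q}\cum(y^*,\varepsilon_{a_1}\varepsilon_{b_1},\dots,\varepsilon_{a_q}\varepsilon_{b_q})^2 .
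\]
The inner products $\ip{\delta_{\mathcal P}}{\delta_{\mathcal P'}}$ are nonnegative. By Wick's formula their sum over $\mathcal P'$ is $\E\|\bxi\|^{2q}=d(d+2)\cdots(d+2q-2)$, which is at most $(2d)^q$ when $2q\le D\le d$. Expanding the square and applying Cauchy--Schwarz to the cumulant factors,
\begin{equation}\label{eq:T}
\frac{\|\mathsf T_{2q}\|^2}{(2q)!}\le\Big(\frac{\bar\mu^2}d\Big)^{2q}\frac{(2q-1)!!\,(2d)^q}{(2q)!}\,\Sigma_q=\Big(\frac{\bar\mu^4}d\Big)^q\frac{\Sigma_q}{q!}.
\end{equation}

\emph{Step 3: one cumulant.} A term of $\Sigma_q$ defines a directed multigraph on samples, whose $i$th edge goes from the sample of $a_i$ to the sample of $b_i$. Different samples are independent. So the cumulant vanishes unless this multigraph is connected and contains sample $0$. Suppose that it involves $B$ samples and $U$ distinct tokens.

Expand the cumulant as a sum over partitions of its $q+1$ arguments. A partition into $k$ parts contributes $\pm(k-1)!$ times the product of the means of its parts. Since $\E y^*=0$, we may assume that every part contains an edge. A part with $U_i$ distinct tokens has mean at most $M^{-U_i}$ in absolute value, the mean being zero if two of them lie in the same sample. Clearly $\sum_iU_i\ge U$. The bipartite graph that joins each part to the samples it touches is connected, so also $\sum_iU_i\ge B+k-1$. Hence
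\[
\sum_iU_i\ge\tfrac34U+\tfrac14(B+k-1).
\]
The number of partitions into $k$ parts, times $(k-1)!$, is at most $k^q$. By \eqref{eq:K}, the squared cumulant is at most $4K^{2q}M^{-3U/2-B/2}$.

\emph{Step 4: summing over tokens.} Fix the multigraph. At a sample with $i$ edge endpoints, there are at most $M^kk^i$ ways to assign tokens to these endpoints using exactly $k$ distinct tokens. By \eqref{eq:K},
\[
\sum_{k\ge1}M^kk^iM^{-3k/2}\le2K^iM^{-1/2}.
\]
There are $2q$ endpoints in total. So one multigraph contributes at most $4\cdot2^BK^{4q}M^{-B}$ to $\Sigma_q$.

\emph{Step 5: summing over multigraphs.} We have $1\le B\le q+1\le D$. To specify a multigraph, choose the $B-1$ training samples, a spanning tree, the labels and directions of the tree edges, and the remaining $q-B+1$ edges. By Cayley's formula, the number of choices is at most
\[
\frac{N^{B-1}}{(B-1)!}\cdot B^{B-2}\cdot q!\,2^{B-1}\cdot D^{2(q-B+1)}\le q!\,6^BN^{B-1}D^{2(q-B+1)}.
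\]
Therefore
\[
\frac{\Sigma_q}{q!}\le\frac{48}M(12K^4)^q\sum_{B=1}^{q+1}\Big(\frac NM\Big)^{B-1}D^{2(q-B+1)}\le\frac{48}M\Big(12K^4\Big(\frac NM+D^2\Big)\Big)^q .
\]
Since $(\bar\mu^4/d)(N/M+D^2)=\lambda(1+D^2M/N)$, the right side of \eqref{eq:T} is at most $(48/M)(12c_0)^q$. With $c_0=1/24$, the sum over $q\ge1$ is at most $48/M$.
\end{proof}

\end{document}
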